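# The optimal path features for learning controlled differential equations of fixed dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The Logsig-RNN learns the solution map of an unknown controlled differential equation from a fixed set of path features. We determine how far these features can be improved when the state dimension $e$ is fixed. We consider vector fields that are bounded and analytic on a strip, and measure the worst error over an $\alpha$-Hölder rough path ball in $\mathbb R^d$, $d\ge2$. With $n$ features, the best Log-Signature Layer has error $\exp(-(\frac{\alpha}{4\log d}+o(1))\log^2n)$. The best continuous feature map that does not depend on the equation has error $\exp(-(\alpha\kappa_{d,e}+o(1))(\log n)^{2+1/e})$, and we find the constant $\kappa_{d,e}$ for all $d$ and $e$. For scalar equations the exponent is $3$ and $\kappa_{d,1}=1/(2\pi^2(d-1))$. The optimum is attained by linear projections of signatures on a pyramid of dyadic windows. The matching lower bound comes from paths built out of commutators and a superposition code.

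## 1 Introduction

Many functions on streamed data can be modelled as the solution map $X\mapsto Y_1$ of a controlled differential equation
$$dY_t=\sum_{i=1}^d f_i(Y_t)\,dX^i_t,\qquad Y_0=0\in\mathbb R^e. \tag{1}$$
Liao, Lyons, Yang and Ni [12] learn this map in two stages. A Log-Signature Layer, which has no weights, records the log-signatures of degree $M$ over $N$ intervals. A recurrent network then reads them. The universality theorem of [12], stated for a scalar solution, says that any accuracy can be reached. It leaves open how many features a given accuracy requires, and whether other features would do better.

The coordinates of the log-signature satisfy no algebraic relations, so it is natural to regard them as free of redundancy [12, Table 1]. However, an equation sees them only through Lie brackets of vector fields on $\mathbb R^e$, and these brackets satisfy identities. We find exactly how much can be gained, to leading order in the logarithm of the error. In the analytic, worst-case setting of Section 2, our contributions are:

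1. to prove a lower bound, with an explicit constant, on the error of every continuous feature map that is independent of the equation (Theorem 4.1(b));
2. to construct a layer without weights that attains this bound (Section 3 and Theorem 4.1(a));
3. to find the exact rate of the Log-Signature Layer, and to show that no arrangement of full log-signatures on fixed windows has the optimal order (Theorem 4.2).

For example, take a scalar equation driven by a Lipschitz path. To reach accuracy $\varepsilon$, the Log-Signature Layer needs
$$\exp\Big((2+o(1))\sqrt{\log d\,\log(1/\varepsilon)}\Big)$$
features. The number of continuous features that is necessary and sufficient is
$$\exp\Big((1+o(1))\sqrt[3]{2\pi^2(d-1)\log(1/\varepsilon)}\Big).$$

### 1.1 Related Work

#### 1.1.1 Storing a path by log-signatures

The closest work is that of Ferrucci, Perrée and Lyons [7]. They minimise storage over $M$ and $N$, subject to an Euler error bound for linear equations, and obtain the first of the two counts above for paths of bounded length. Their bound is uniform in the state dimension, and their optimisation is over log-signatures on a single partition. Theorem 4.2 shows that the same count is exact for nonlinear equations, even scalar ones. Theorem 4.1 optimises over all continuous features.

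Hierarchical and multi-scale windows have been used empirically in [14, 15], and our division of the budget among scales is in the spirit of sparse grids [17]. A different approach to reducing signatures is taken in [2].

#### 1.1.2 Algebras of vector fields

The intermediate growth of the Lie algebra generated by generic vector fields was discovered by Kirillov and Kontsevich, and studied further with Molev [10, 11]. For scalar equations, the same compression underlies rough paths based on multi-indices [3, 13]. Proposition 3.1 is a count in this tradition, which we prove because we need its constant. We use a nilpotent model in the manner of Rothschild and Stein [16], and a Lie version of Fox's calculus [8].

A dimension count does not give a lower bound on the error. That requires many well-separated effects to be produced by paths of bounded norm, and constructing these paths is the main work of this paper.

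#### 1.1.3 Widths, commutators and codes

Bounding the error of continuous encoders by the Borsuk–Ulam theorem is the method of DeVore, Howard and Micchelli [6]. Computing products by commutators is familiar from Barrington [1] and Ben-Or and Cleve [4]. The random construction in Lemma C.5 adapts Cover's superposition coding [5].

## 2 The Error of a Feature Set

Fix $d\ge2$, $e\ge1$, $\alpha\in(0,1]$ and $\Lambda>0$. Constants $c,C>0$ may depend on these four numbers and may change from line to line. Vectors carry the maximum norm unless stated otherwise. Throughout, $h=\log n$.

### 2.1 Paths

A *path* is a continuous piecewise linear map $X:[0,1]\to\mathbb R^d$ with $X_0=0$. For a multi-index $I=(i_1,\dots,i_k)$ and an interval $J$, put
$$X^I_J=\int_{u_1<\dots<u_k,\ u_1,\dots,u_k\in J}dX^{i_1}_{u_1}\cdots dX^{i_k}_{u_k},\qquad \mathbf X^k_J=(X^I_J)_{|I|=k}.$$
The signature $(1,\mathbf X_J^1,\mathbf X_J^2,\dots)$ is multiplicative under concatenation (Chen's identity). Its logarithm is a series in the free Lie algebra $\mathfrak L=\bigoplus_k\mathfrak L_k$ on the standard basis $x_1,\dots,x_d$ of $\mathbb R^d$.

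**Definition 2.1 (Input class).** The $\alpha$-Hölder rough path norm of $X$ is
$$\|X\|=\sup_J\ \max_{1\le k\le\lfloor1/\alpha\rfloor}\ |J|^{-\alpha}\big(k!\,|\mathbf X^k_J|_{\ell^1}\big)^{1/k}.$$
Let $\mathcal X$ be the set of paths with $\|X\|\le\Lambda$.

### 2.2 Equations and features

Write $\Omega_\varrho=\{y\in\mathbb C^e:|\operatorname{Im}y|<\varrho\}$. Let $\mathcal F$ be the set of tuples $f=(f_1,\dots,f_d)$ of real vector fields on $\mathbb R^e$ that extend holomorphically to $\Omega_1$ with $|f_i|\le1$. Let $Y^f(X)$ be the solution of (1) at time $1$.

We regard vector fields as differential operators. We put $f_I=f_{i_1}\cdots f_{i_k}$, and $\xi(f)=\sum_I\xi^If_I$ for a tensor $\xi$.

**Definition 2.2 (Error).** The error of a feature map $\Phi:\mathcal X\to\mathbb R^n$ is
$$\operatorname{err}(\Phi)=\sup_{f\in\mathcal F}\ \inf_{\Psi:\mathbb R^n\to\mathbb R^e}\ \sup_{X\in\mathcal X}|Y^f(X)-\Psi(\Phi(X))|.$$
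Let $E_n$ be the infimum of $\operatorname{err}(\Phi)$ over all $\Phi$ that are continuous in the $1$-variation norm.

As in [12], the features are fixed and the read-out $\Psi$ is fitted to the equation. Since $\Psi$ is arbitrary, a lower bound on the error applies to networks of every size.

## 3 The Pyramid Layer

### 3.1 The reduced signature

**Definition 3.1 (Reduced signature).** Let $\mathcal H_k$ be the span of the linear functionals $\xi\mapsto(\xi(f)\varphi)(y)$ on $(\mathbb R^d)^{\otimes k}$. Here $f$ ranges over smooth tuples of vector fields on $\mathbb R^e$, $\varphi$ over smooth functions, and $y$ over $\mathbb R^e$. The *reduced signature* of degree $m$ on $J$ lists the values of a fixed basis of $\mathcal H_k$ on $\mathbf X^k_J$, for $1\le k\le m$. Its dimension is $D(m)=\sum_{k=1}^m\dim\mathcal H_k$.

To describe $D(m)$, list the positive integers in order, repeating each $k$ exactly $\dim\mathfrak L_k$ times. Let $w_1,\dots,w_e$ be the first $e$ terms, so that all $w_a=1$ if $e\le d$. With $\zeta$ the Riemann zeta function, put
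$$B=\frac{e(d-1)\,\zeta(e+1)}{w_1\cdots w_e},\qquad j(x)=eB\Big(\frac{x}{(e+1)B}\Big)^{1+1/e}. \tag{2}$$

**Proposition 3.1.** As $m\to\infty$, $\log D(m)\le(1+o(1))\,j^{-1}(m)$.

Thus $\exp(x)$ features on one window reach degree about $j(x)$. The full log-signature reaches only degree about $x/\log d$.

### 3.2 The layer

**Definition 3.2 (Pyramid Layer).** Let $L=\lfloor\log_2n\rfloor$. For $1\le i\le L$, let $m_i\ge0$ be the largest integer with $D(m_i)\le n2^{-i}/L$. The layer $\Phi_n$ records the reduced signature of degree $m_i$ on every dyadic interval of length $2^{-i}$, for every $i$.

The layer has at most $n$ outputs, and we pad with zeros. Each output is linear in the signature of one window, so $\Phi_n$ is continuous.

## 4 Optimality of the Pyramid Layer

Set
$$\kappa_{d,e}=\int_0^1j(x)\,dx=\frac{e^2}{(2e+1)(e+1)^{1+1/e}B^{1/e}}.$$
Here, as everywhere, $e$ is the state dimension. For $e=1$ we have $B=(d-1)\pi^2/6$, so $\kappa_{d,1}=1/(2\pi^2(d-1))$.

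**Theorem 4.1 (Optimal features).** For the classes $\mathcal X$ and $\mathcal F$ of Section 2, as $n\to\infty$,
$$E_n=\exp\Big(-(\alpha\kappa_{d,e}+o(1))(\log n)^{2+1/e}\Big). \tag{3}$$
More precisely:

(a) The Pyramid Layer has error at most the right-hand side of (3), even if the read-outs are required to be Lipschitz.

(b) Every continuous $\Phi:\mathcal X\to\mathbb R^n$ has error at least the right-hand side of (3), with $o(1)$ independent of $\Phi$.

**Theorem 4.2 (Log-signature features).** For the same classes and every $e\ge1$, the least error of a Log-Signature Layer with at most $n$ outputs, over all fixed partitions and all degrees, is
$$\exp\Big(-\Big(\frac{\alpha}{4\log d}+o(1)\Big)\log^2n\Big).$$
Any list of full truncated log-signatures over fixed intervals, of any degrees and of total dimension at most $n$, has error at least $\exp(-(\alpha/\log d+o(1))\log^2n)$.

The upper bound in Theorem 4.1 holds because the gains from different scales multiply. If two paths have the same features at scale $2^{-i}$, the Schwarz lemma reduces the bound on the difference of their effects by a factor $2^{-\alpha m_i}$. Adding the exponents produces the integral of $j$.

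For the lower bound, we perturb a nilpotent equation by parameters $\theta_\iota$ and build a path whose leading effect is any prescribed monomial in $\theta$. We need $n+1$ different monomials, which forces degree about $j(h)$. Concatenating $n+1$ such paths would require shrinking each by $n^{-\alpha}$, and would give $hj(h)$ in place of $\int_0^hj$. We therefore arrange the monomials in a tree, so that most factors are shared and can be traversed at a coarse scale. A superposition code provides a tree with the right branching at every scale whose products are all distinct.

The proofs are in the appendix.

## 5 Conclusion

For analytic equations of fixed dimension, the logarithm of the error of the Logsig-RNN features can be improved from order $-\log^2n$ to $-\alpha\kappa_{d,e}(\log n)^{2+1/e}$. No continuous features improve the exponent or the constant further.

These results concern the information in the features as $n\to\infty$. They do not bound the size or the training cost of the read-out. The lower bounds are worst-case over the whole Hölder ball, and we do not claim them for Brownian averages or for paths with a prescribed time channel.

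# Appendix

## A Preliminaries

### A.1 Complex flows

We use Davie's estimate [9, Lemma 10.7]. Let $\gamma>p\ge1$, and let $Y$ solve $dY=V(Y)dX$ with $X$ of bounded variation. Then the $p$-variation of $Y$ on $J$ is at most $C\max(\varrho,\varrho^p)$. Here $\varrho$ is the product of $|V|_{\mathrm{Lip}^{\gamma-1}}$ and the homogeneous $p$-variation on $J$ of the step-$\lfloor p\rfloor$ signature of $X$.

**Lemma A.1.** There are $\lambda_0\in(0,1]$ and $C_0$ with the following property. Let $X\in\mathcal X$, $f\in\mathcal F$ and $\lambda\in\mathbb C$, with $|\lambda||J|^\alpha\le\lambda_0$. Then the flow $F^\lambda_J(y)$ of $dY=\lambda f(Y)dX$ over $J$ is holomorphic in $\lambda$ and $y\in\Omega_{3/4}$. It satisfies
$$|F_J^\lambda(y)-y|\le C_0|\lambda||J|^\alpha\le1/8,$$
and it is $2$-Lipschitz on $\Omega_{1/2}$. Its Taylor coefficient at $\lambda^k$ is $(\mathbf X^k_J(f)\,\mathrm{id})(y)$.

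*Proof.* Multiply $f$ by a smooth function of $\operatorname{Im}y$ that equals $1$ on $\Omega_{7/8}$ and vanishes outside $\Omega_{15/16}$. By Cauchy's estimates, each derivative of the product is bounded on $\mathbb R^{2e}$, uniformly in $f$. Davie's estimate with $p=1/\alpha$ gives the displayed bound on $J$ and its subintervals, if $\lambda_0$ is small.

The solution therefore stays in $\Omega_{7/8}$, where it solves a holomorphic ODE on each linear piece of $X$. Cauchy's estimate for $F^\lambda_J-\mathrm{id}$ gives the Lipschitz bound. Iterating the chain rule gives the Taylor coefficients. ∎

Splitting an interval into boundedly many short ones shows that the real flows $F^1_J$ are $C$-Lipschitz on $\mathbb R^e$, for all $J$. Let $\tilde F$ be the flow of a second path $\tilde X\in\mathcal X$. Telescoping over a partition gives
$$|Y^f(X)-Y^f(\tilde X)|\le C\sum_J\ \sup_{y\in\mathbb R^e}|F^1_J(y)-\tilde F^1_J(y)|. \tag{4}$$

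### A.2 The nilpotent model

Take a basis of $\mathfrak L$ consisting of Lie monomials, ordered by degree and starting with $x_1,\dots,x_d$. Its first $e$ elements have degrees $w_1,\dots,w_e$. Put $s=w_e$. The remaining elements span a graded ideal $\mathfrak i$, which contains $\mathfrak L_k$ for all $k>s$.

Identify the simply connected group of $\mathfrak L/\mathfrak i$ with $\mathbb R^e$ by exponential coordinates. Let $g_i$ be the left-invariant field given by $x_i$, and let $v_a$ be the right-invariant field with $v_a(0)=\partial_a$. These are polynomial fields with rational coefficients. We use the following standard facts:

- the $v_a$ form a frame and commute with the $g_i$;
- the $g_i$ generate all left-invariant fields, and a Lie polynomial $R$ has $R(g)=0$ exactly when $R\in\mathfrak i$;
- $g_1y_1=1$.

Give $y_a$ the weight $w_a$. Let $\mathcal P_k$ be the space of polynomials that are homogeneous of weight $k$, and let $p_k=\dim\mathcal P_k$. Each $g_i$ lowers weights by $1$, and $v_a$ lowers them by $w_a$. For $k\ge1$ the map
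$$\nabla:\mathcal P_k\to\mathcal P_{k-1}^d,\qquad\psi\mapsto(g_1\psi,\dots,g_d\psi),$$
is injective, because a function killed by all the $g_i$ is constant. Its cokernel has dimension $b_k=dp_{k-1}-p_k$.

We have $\sum_k p_kz^k=\prod_a(1-z^{w_a})^{-1}$. Witt's identity $\prod_k(1-z^k)^{-\dim\mathfrak L_k}=(1-dz)^{-1}$ then gives $p_k=d^k$ for $k<s$. Hence $b_k=0$ for $1\le k<s$. Moreover $\sum_{k\ge1} b_kz^k=1+(dz-1)\sum_k p_kz^k$, so
$$e\sum_{k\ge1}b_k\exp(-\beta k)\sim\frac{B}{\zeta(e+1)}\,\beta^{-e}\qquad(\beta\to0). \tag{5}$$

Let $(k_\iota)$ be a family of positive integers such that $\sum_\iota\exp(-\beta k_\iota)$ has the asymptotics (5). This sum is then at most $C\beta^{-e}\exp(-\beta/2)$ for all $\beta>0$. Put $Z(\beta)=\prod_\iota(1-\exp(-\beta k_\iota))^{-1}$. Dominated convergence gives
$$\log Z(\beta)=\sum_{q\ge1}\frac1q\sum_\iota\exp(-q\beta k_\iota)\sim B\beta^{-e}. \tag{6}$$

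### A.3 Proof of Proposition 3.1

For each $k\ge1$, choose a basis of a complement of $\nabla\mathcal P_k$ in $\mathcal P^d_{k-1}$. Let $u_\iota$ run over the tuples $\varphi v_a=(\varphi_1v_a,\dots,\varphi_dv_a)$, with $\varphi$ in one of these bases and $1\le a\le e$. Put $\delta_\iota=k-w_a$. Since $b_k=0$ for $k<s$, every $\delta_\iota$ is nonnegative, and only finitely many vanish. The entries of $u_\iota$ change weights by $\delta_\iota-1$.

Fix $\xi\in(\mathbb R^d)^{\otimes m}$. Say that $f$ *kills* $\xi$ if $(\xi(f)\psi)(0)=0$ for all smooth $\psi$. This is a polynomial condition on the $m$-jet of $f$ at $0$, and it is invariant under local diffeomorphisms fixing $0$.

We claim that if every finite sum $g+\sum t_\iota u_\iota$ kills $\xi$, then every $f$ does. Send $(V,(t_\iota))$ to the $m$-jet of the pull-back of $g+\sum t_\iota u_\iota$ under $\mathrm{id}+V$, where $V$ is a small polynomial field with $V(0)=0$. The derivative of this map at zero is
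$$(V,(t_\iota))\mapsto([V,g_i])_i+\sum t_\iota u_\iota.$$
For $V=\psi v_a$ with $\psi\in\mathcal P_k$, the first term is $-(\nabla\psi)v_a$. So the derivative is onto the space of $m$-jets, and it remains onto on a suitable finite-dimensional subspace. The jets that kill $\xi$ thus contain an open set. They form an algebraic set, which proves the claim.

By translation, it suffices to take $y=0$ in Definition 3.1. Hence $\mathcal H_m$ is spanned by the coefficients of the monomials $t^\nu$ in the functionals
$$\xi\mapsto\Big(\xi\big(g+\textstyle\sum t_\iota u_\iota\big)\,y^\mu\Big)(0).$$
By homogeneity, such a coefficient vanishes unless $|\nu|\le m$ and $\sum_a\mu_aw_a+\sum_\iota\nu_\iota\delta_\iota=m$. Let $Z$ be formed from the positive $\delta_\iota$, which have the asymptotics (5). Then, for every $\beta>0$,
$$D(m)\le(m+1)^C\exp(\beta m)Z(\beta).$$
Choose $\beta$ with $m=eB\beta^{-e-1}$. By (6), $\beta m+\log Z(\beta)\sim(e+1)B\beta^{-e}=j^{-1}(m)$. ∎

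## B Proof of Theorem 4.1(a)

Let $X,\tilde X\in\mathcal X$ and $\delta=|\Phi_n(X)-\Phi_n(\tilde X)|$. Put $\rho_i=c_12^{\alpha i}/L$, where $c_1=\min(\lambda_0,1/(4C_0))$. For $1\le i\le L$ define
$$\Delta_i=\sup\big\{|F^\lambda_J(y)-\tilde F^\lambda_J(y)|:\ J\text{ dyadic},\ |J|=2^{-i},\ |\lambda|\le\rho_i,\ y\in\Omega_{i/(4L)}\big\}.$$
By Lemma A.1, $\Delta_L\le1$, and these flows move points by at most $1/(4L)$.

Let $i<L$, take $J,\lambda,y$ as in the definition of $\Delta_i$, and let $J',J''$ be the halves of $J$. The point $y'=\tilde F^\lambda_{J'}(y)$ lies in $\Omega_{(i+1)/(4L)}$, and
$$|F^\lambda_J(y)-\tilde F^\lambda_J(y)|\le2|F^\lambda_{J'}(y)-\tilde F^\lambda_{J'}(y)|+|F^\lambda_{J''}(y')-\tilde F^\lambda_{J''}(y')|.$$

Freeze $y$ and $y'$. Each difference on the right is then holomorphic in $\lambda$ and bounded by $\Delta_{i+1}$ for $|\lambda|\le\rho_{i+1}$. Its Taylor coefficients of degree $k\le m_{i+1}$ are $O_n(\delta)$. Indeed, if $\mathcal H_k$ annihilates $\xi$, then $\xi(f)\,\mathrm{id}$ vanishes on $\mathbb R^e$ and hence on $\Omega_1$. So these coefficients are linear in the reduced signature, with norms bounded uniformly in $f$ and $y$ by Cauchy's estimates.

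Subtract the Taylor polynomial of degree $m_{i+1}$ and apply the Schwarz lemma. Since $\rho_i/\rho_{i+1}=2^{-\alpha}$, we get
$$\Delta_i\le3\cdot2^{-\alpha m_{i+1}}\Delta_{i+1}+O_n(\delta).$$
Let $i_0=O(\log h)$ be the first index with $\rho_{i_0}\ge1$. Iterating and using (4) gives, for some finite $K_n$,
$$|Y^f(X)-Y^f(\tilde X)|\le\eta_n+K_n\delta,\qquad\eta_n=C\,3^L\,2^{-\alpha\sum_{i>i_0}m_i}.$$

Put $a_i=h-i\log2-\log L$. By Proposition 3.1, $m_i\ge(1-o(1))j(a_i)$ as $a_i\to\infty$. Comparing the sum with an integral gives
$$\log2\sum_{i>i_0}m_i\ge(1-o(1))\int_0^hj=(\kappa_{d,e}-o(1))h^{2+1/e}.$$
So $\eta_n$ is at most the right-hand side of (3).

Finally define, coordinate by coordinate,
$$\Psi(z)=\inf_{X\in\mathcal X}\big(Y^f(X)+K_n|z-\Phi_n(X)|\big).$$
This read-out is $K_n$-Lipschitz, and $|\Psi(\Phi_n(X))-Y^f(X)|\le\eta_n$ on $\mathcal X$. ∎

## C Proof of Theorem 4.1(b)

### C.1 Auxiliary Lemmas

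The first two lemmas turn a large Taylor coefficient into a large error. For a polynomial tuple $f$, let $|f|_m$ be the maximum modulus of its components on the complex polydisc $|y|\le3m$.

**Lemma C.1.** Let $X,\tilde X\in\mathcal X$ and $m\ge1$. Put
$$\eta=\sup_{f\in\mathcal F}|Y^f(X)-Y^f(\tilde X)|,\qquad Q(f)=\big((\mathbf X^m_{[0,1]}-\tilde{\mathbf X}^m_{[0,1]})(f)\,y_1\big)(0).$$
Then for every real polynomial tuple $f$ and every integer $q\ge m$,
$$|Q(f)|\le(Cq^2|f|_m)^m(\eta+2^{-q}).$$

*Proof.* First let $f\in\mathcal F$. The first coordinate of $F^\lambda_{[0,1]}(0)-\tilde F^\lambda_{[0,1]}(0)$ is bounded by $1$ for $|\lambda|\le\lambda_0$, and by $\eta$ when $\lambda$ is also real. Its Taylor polynomial of degree $q$ is therefore bounded by $\eta+2^{-q}$ on $[-\lambda_0/2,\lambda_0/2]$. Applying Markov's derivative inequality $m$ times gives
$$|Q(f)|\le(2q^2/\lambda_0)^m(\eta+2^{-q}).$$

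Now let $f\ne0$ be polynomial. Put $\sigma(y)=m\,A(\sin(y/m))$, where $A$ is the Taylor polynomial of $\arcsin$ of degree $m$. Then $\sigma(y)=y+O(y^{m+1})$. The coefficients of $A$ are nonnegative with sum at most $\pi/2$. So for $|\operatorname{Im}y|<1$,
$$|\sigma(y)|\le m\tfrac\pi2\cosh(1/m)^m<3m.$$
Hence $f(\sigma(y_1),\dots,\sigma(y_e))/|f|_m$ lies in $\mathcal F$ and has the same $m$-jet at $0$ as $f/|f|_m$. The result follows because $Q$ is homogeneous of degree $m$ in this jet. ∎

**Lemma C.2.** Let $P$ be a polynomial of total degree at most $m$ in finitely many variables. Suppose $|P|\le1$ when all variables lie in $[-\tau,\tau]$. Then the coefficient of each monomial of degree $\ell$ has modulus at most $6^m\tau^{-\ell}$.

*Proof.* We may take $\tau=1$. For complex $z$ with $|z|\le1/2$, the polynomial $u\mapsto P(\operatorname{Re}z+u\operatorname{Im}z)$ is bounded by $1$ on $[-1,1]$. Bernstein's growth inequality at $u=\sqrt{-1}$ gives $|P(z)|\le(1+\sqrt2)^m$. Cauchy's estimate completes the proof. ∎

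**Operations on paths.** We concatenate paths by giving the pieces equal time. We write $\gamma^{-1}$ for the reversed path, $\rho\gamma$ for the dilated path, and $[\gamma,\gamma']=\gamma*\gamma'*\gamma^{-1}*\gamma'^{-1}$.

Call a path *flat* if its signature on $[0,1]$ vanishes in degrees $1,\dots,\lfloor1/\alpha\rfloor$. Flat paths are closed under reversal, dilation and concatenation. A commutator is flat if either entry is.

The quantity $\max_{k\le\lfloor 1/\alpha\rfloor}(k!|\mathbf X_J^k|_{\ell^1})^{1/k}$ is invariant under reversal. It is subadditive in $J$, by Chen's identity and the binomial theorem. Therefore
$$\|\gamma_1*\dots*\gamma_N\|\le\begin{cases}N\max_i\|\gamma_i\|&\text{always},\\ 2N^\alpha\max_i\|\gamma_i\|&\text{if all }\gamma_i\text{ are flat}.\end{cases} \tag{7}$$
The first bound uses the concavity of $x^\alpha$. In the second, only the two incomplete pieces at the ends of $J$ contribute.

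Given a polynomial tuple $u$, define
$$T(\gamma)=\sum_I\lambda^{|I|}\gamma^I_{[0,1]}\,(g+tu)_I.$$
This is a formal series in $t$ and $\lambda$ whose coefficients are differential operators. By Chen's identity, $T(\gamma*\gamma')=T(\gamma)T(\gamma')$ and $T(\gamma^{-1})=T(\gamma)^{-1}$.

For $\ell,m\ge1$, say that $\gamma$ has *type* $(\ell,m)$ and *leading field* $V$ if
$$T(\gamma)=1+t^\ell\big(\lambda^mV+O(\lambda^{m+1})\big)+O(t^{\ell+1}).$$
The vector field $V$ may be zero. The following rules hold.

- Reversal replaces $V$ by $-V$, and dilation by $\rho\ge0$ replaces $V$ by $\rho^mV$.
- Concatenating paths of the same type adds their leading fields.
- The commutator $[\gamma,\gamma']$ has type $(\ell+\ell',m+m')$ and leading field $[V,V']$.

The last rule follows from $TT'T^{-1}T'^{-1}-1=(TT'-T'T)T^{-1}T'^{-1}$.

Let $R=[x_{i_1},[\dots,x_{i_k}]]$ with $k>s$. Let $\gamma_R$ be the corresponding iterated commutator of unit segments. Then $\|\gamma_R\|\le4^k$, and the log-signature of $\gamma_R$ is $R$ plus terms of higher degree. All these terms lie in $\mathfrak i$. Hence $\gamma_R$ has type $(1,k)$ and leading field
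$$\dot R(u)=\tfrac{d}{dt}R(g+tu)\big|_{t=0}.$$

Since the $v_a$ commute with the $g_i$, we have $\dot R(\varphi v_a)=(\partial_R\varphi)v_a$ for every Lie polynomial $R$ and every $d$-tuple $\varphi$ of polynomials. Here $\partial_R$ is linear in $R$ and satisfies
$$\partial_{x_i}\varphi=\varphi_i,\qquad\partial_{[R,R']}\varphi=R(g)\partial_{R'}\varphi-R'(g)\partial_R\varphi. \tag{8}$$
For $R\in\mathfrak L_k$, the operator $\partial_R$ lowers weights by $k-1$.

**Lemma C.3 (Reading the parameters).** For $k>s$ and $1\le q\le b_k$ there are $R_{k,q}\in\mathfrak L_k$, tuples $\varphi_{k,q}\in\mathcal P^d_{k-1}$ and paths $G_{k,q}$ such that:

1. $\partial_{R_{k,q}}\varphi_{k,q'}$ equals $1$ if $q=q'$ and $0$ otherwise.
2. The coefficients of $\varphi_{k,q}$ have modulus at most $\exp(Ck^e\log k)$.
3. $G_{k,q}$ has type $(1,k)$ and leading field $\dot R_{k,q}(u)$.
4. $\|G_{k,q}\|\le4^k$ if $e\ge2$, and $\|G_{k,q}\|\le3k^2$ if $e=1$.

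When $e=1$, each $\varphi_{k,q}$ has first entry zero, and item 3 is asserted for tuples with $u_1=0$.

*Proof.* Let $e\ge2$. We first show that the scalar pairing $(R,\varphi)\mapsto\partial_R\varphi$ on $\mathfrak L_k\times\mathcal P_{k-1}^d$ has rank at least $b_k$. It is enough to show that any $\varphi$ annihilated by all of $\mathfrak L_k$ lies in $\nabla\mathcal P_k$.

Take such a $\varphi$, and let $R\in\mathfrak i$ have degree $k'\le k$. Since $\mathfrak i$ is an ideal vanishing on $g$, (8) gives, for $|I|=k-k'$,
$$g_I\partial_R\varphi=\partial_{[x_{i_1},[\dots,[x_{i_{k-k'}},R]]]}\varphi=0.$$
The injectivity of $\nabla$ then gives $\partial_R\varphi=0$. For $k'>k$ the same holds by weight.

So $\omega(R(g))=\partial_R\varphi$, for $R\in\mathfrak L$, defines a smooth one-form on $\mathbb R^e$. By (8) it is closed, and hence $\omega=d\psi$ for some $\psi$. The part of weight $k$ of the Taylor series of $\psi$ has image $\varphi$ under $\nabla$. This proves the rank bound.

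Write the pairing as a matrix. Index its rows by the monomials $[x_{i_1},[\dots,x_{i_k}]]$, which span $\mathfrak L_k$, and its columns by the monomial basis of $\mathcal P^d_{k-1}$. By (8), each entry is a signed sum of at most $2^k$ terms $g_Iy^\mu$ with $|I|=k-1$. So the entries are at most $(Ck)^k$ in modulus, and they are rational with a common denominator at most $C^k$.

Choose a nonsingular $b_k\times b_k$ submatrix. Its rows give the $R_{k,q}$, and its inverse gives the $\varphi_{k,q}$. Since $b_k=O(k^{e-1})$, Cramer's rule proves item 2. Take $G_{k,q}=\gamma_{R_{k,q}}$.

Now let $e=1$, so that $g=(\partial,0,\dots,0)$ and $b_k=d-1$. Take $R_{k,q}=2^{-k}\operatorname{ad}_{x_1}^{k-1}x_{q+1}$. Let $\varphi_{k,q}$ have the entry $2^ky^{k-1}/(k-1)!$ in position $q+1$ and zeros elsewhere. Put
$$a_i=2^{-k}(-1)^{k-1-i}\binom{k-1}{i}.$$
Let $G_{k,q}$ be the concatenation, over $0\le i<k$, of the three segments $ix_1$, $a_ix_{q+1}$, $-ix_1$. If $u_1=0$, then
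$$T(G_{k,q})=1+t\lambda\sum_ia_i\,u_{q+1}(\,\cdot+i\lambda)+O(t^2).$$
The sum is $2^{-k}$ times a finite difference of order $k-1$, which proves item 3. Item 4 follows from (7). ∎

Put
$$s_a=s+\lfloor1/\alpha\rfloor+1+a(2s+1)\quad(0\le a\le e),\qquad s_*=s_e+2s.$$
From now on, the indices are $\iota=(k,q,a)$ with $k>s_*$, $1\le q\le b_k$ and $1\le a\le e$. Set $k_\iota=k$ and $u_\iota=\varphi_{k,q}v_a$. By (5), formula (6) applies to this family.

For a finitely supported multi-index $\nu=(\nu_\iota)$, write $|\nu|=\sum\nu_\iota$ and $\deg\nu=\sum k_\iota\nu_\iota$. We take
$$u=u^0+\sum_\iota\theta_\iota u_\iota,$$
where $\theta$ is finitely supported and $u^0$ is chosen in the next lemma. Say that a path *computes* a polynomial $\pi$ with type $(\ell,m)$ if, for every $\theta$, it has this type and its leading field satisfies $V(0)=\pi(\theta)\partial_1$.

**Lemma C.4 (Multiplication).** There are a polynomial tuple $u^0$, with first entry zero, and flat paths $A_0,\dots,A_e$ such that:

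1. $[G_{k,q},A_a]$ computes $\theta_{k,q,a}$ with type $(2,k+s_a)$, for every index $(k,q,a)$.
2. If $\gamma,\gamma'$ compute $\pi,\pi'$ with types $(\ell,m),(\ell',m')$, then $\gamma\star\gamma':=[\gamma,[\gamma',A_0]]$ computes $\pi\pi'$ with type $(\ell+\ell'+1,m+m'+s_0)$.

*Proof.* Let $R_a=\operatorname{ad}_{x_1}^{s_a-1}x_2$ and $A_a=\gamma_{R_a}$. These paths are flat. We choose $u^0$ so that their leading fields satisfy
$$V_0=\tfrac12y_1^2\partial_1+O(|y|^3),\qquad V_a=y_a\partial_1+O(|y|^3)\quad(a\ge1). \tag{9}$$
Modulo $O(|y|^3)$, write the $a$-th target field as $\sum_{a'}\psi_{aa'}v_{a'}$, with $\psi_{aa'}$ of ordinary degree at most $2$. These polynomials have weights at most $2s$.

The operator $g_1$ maps $\mathcal P_k$ onto $\mathcal P_{k-1}$: a preimage of $\psi$ is
$$\sum_{i\ge0}\frac{(-1)^i\,y_1^{i+1}g_1^i\psi}{(i+1)!}.$$
So there are polynomials $\chi_{aa'}$, with weights in $[s_a-1,\,s_a-1+2s]$, such that $g_1^{s_a-1}\chi_{aa'}=\psi_{aa'}$. Let $u^0$ have second entry $\sum_{a,a'}\chi_{aa'}v_{a'}$, and all other entries zero.

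If $\varphi_1=0$, then $\partial_{R_a}\varphi=g_1^{s_a-1}\varphi_2$. The terms $\chi_{aa'}$ therefore give the required part of $\dot R_a(u)$. Every other term of $u$ contributes either zero or a coefficient of weight at least $2s+1$, which is $O(|y|^3)$. This proves (9) for all $\theta$.

It follows from (9) that, for any vector fields $U$ and $U'$,
$$[U,V_a](0)=U^a(0)\,\partial_1\quad(a\ge1),\qquad[U,[U',V_0]](0)=U^1(0)\,U'^1(0)\,\partial_1.$$
For $k>s_*$, the value $\dot R_{k,q}(u)(0)$ involves only the coefficients of $u$ of weight $k-1$, and $u^0$ has none. By Lemma C.3 this value is $\sum_a\theta_{k,q,a}\partial_a$. Both assertions now follow from the commutator rule. ∎

Fix an integer $r\ge1$. Constants and $o(\cdot)$ terms may now depend on $r$. Put
$$N=\Big\lceil\exp\Big(\big(1+\tfrac1r\big)\tfrac hr\Big)\Big\rceil,\qquad h_i=\big(1+\tfrac2r\big)\tfrac{ih}r,\qquad K=h^{1/e}\log^2h.$$

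**Lemma C.5 (A superposition code).** For large $n$ there is a set $\mathcal T$ of at least $N^r/2$ tuples $(\nu_1,\dots,\nu_r)$ of nonzero multi-indices such that:

1. Each position takes at most $N$ values.
2. The sums $\nu_1+\dots+\nu_r$ are distinct.
3. $\deg(\nu_1+\dots+\nu_i)=(1+o(1))j(h_i)$ for $1\le i\le r$, uniformly on $\mathcal T$.
4. $|\nu_1+\dots+\nu_r|\le h\log^2h$, and only indices with $k_\iota\le K$ occur.

*Proof.* Define $\beta_1>\dots>\beta_r$ by $(e+1)B\beta_i^{-e}=h_i$. Each $\beta_i$ is of order $h^{-1/e}$. Let
$$P_i(\nu)=\exp(-\beta_i\deg\nu)/Z(\beta_i),$$
and let $P_0$ be the point mass at $0$. Under $P_i$ the coordinates of $\nu$ are independent geometric variables.

For $0\le x'<x<1$, the quotient of the generating functions $(1-x)/(1-xz)$ and $(1-x')/(1-x'z)$ has nonnegative coefficients. So there are independent random multi-indices $W_1,\dots,W_r$ such that $U_i=W_1+\dots+W_i$ has law $P_i$.

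*Typical values.* Since $\log Z$ is convex, (6) may be differentiated. This gives
$$\mathbb E\deg U_i=-(\log Z)'(\beta_i)\sim eB\beta_i^{-e-1}=j(h_i).$$
The variance of $\deg U_i$ is
$$\sum_\iota\frac{k_\iota^2\exp(-\beta_ik_\iota)}{(1-\exp(-\beta_ik_\iota))^2}\le C\beta_i^{-2}\sum_\iota\exp(-\beta_ik_\iota/2)=O(h^{1+2/e}).$$
Let $S_0=\{0\}$ and
$$S_i=\{\nu:|\deg\nu-\mathbb E\deg U_i|\le h^{3/4+1/e}\}.$$
By Chebyshev's inequality, $P_i(S_i)\to1$. Uniformly on $S_i$, we have $P_i(\nu)=\exp(-h_i+o(h))$.

The bound stated before (6) gives
$$\mathbb E|U_r|=\sum_{q\ge1}\sum_\iota\exp(-q\beta_rk_\iota)=O(h\log h).$$
The probability that $U_r$ involves an index with $k_\iota>K$ is at most $Ch\exp(-\beta_rK/2)=o(1)$. Hence item 4 holds for $U_r$ with probability tending to one.

*The code.* For each $i$, draw independent copies $W_i(1),\dots,W_i(N)$ of $W_i$, independently over $i$. For a label $a\in\{1,\dots,N\}^r$, put $U_i(a)=\sum_{i'\le i}W_{i'}(a_{i'})$. Call $a$ *typical* if $U_i(a)\in S_i$ for all $i$ and $U_r(a)$ satisfies item 4. A fixed label is typical with probability $1-o(1)$.

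Suppose that $a\ne a'$ are typical and $U_r(a)=U_r(a')$. Let $i$ be the last position at which they differ. Then $U_i(a)=U_i(a')$, so
$$U_i(a)\in S_i\quad\text{and}\quad W_i(a_i')\in U_i(a)-S_{i-1}. \tag{10}$$
This event depends on $a'$ only through $i$ and $a_i'$, and $W_i(a_i')$ is independent of $U_i(a)$. For $\nu\in S_i$,
$$P_i(\nu)\ge\mathbb P(W_i\in\nu-S_{i-1})\cdot\min_{S_{i-1}}P_{i-1}.$$
So (10) has probability at most $\exp(-h_i+h_{i-1}+o(h))$.

A union bound over $i$ and $a_i'$ shows that a fixed label takes part in such a collision with probability at most
$$rN\exp\big(-(1+\tfrac2r)\tfrac hr+o(h)\big)=o(1).$$
For some outcome, at least half of the labels are therefore typical and free of collisions. Their tuples $(W_1(a_1),\dots,W_r(a_r))$ form $\mathcal T$. The entries are nonzero by item 3. ∎

### C.2 Proof of the lower bound

Let $\Phi:\mathcal X\to\mathbb R^n$ be continuous, and take $\mathcal T$ from Lemma C.5.

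**Step 1: paths for monomials.** Let $\nu$ be an entry of a tuple in $\mathcal T$. Take $\nu_\iota$ copies of the path computing $\theta_\iota$, for each $\iota$. Multiply these $|\nu|$ paths with $\star$ along a balanced binary tree. The result is a flat path that computes $\theta^\nu$ with type
$$\big(3|\nu|-1,\ \deg\nu+O(|\nu|)\big).$$

By (7),
$$\|\gamma\star\gamma'\|\le16\max(\|\gamma\|,\|\gamma'\|,\|A_0\|).$$
So the norm of this path is at most $C|\nu|^4\max_{k\le K}\|G_{k,q}\|$. By item 4 of Lemma C.3, this is $\exp(o(h))$, both for $e=1$ and for $e\ge2$. Dilate all these paths by a common factor $\rho_0=\exp(-o(h))\le1$ to obtain paths $M_\nu$ of norm at most $1$.

The list of types of $M_{\nu_1},\dots,M_{\nu_r}$ takes at most $h^C$ values on $\mathcal T$, while $|\mathcal T|\ge n^{1+1/r}/2$. We may thus shrink $\mathcal T$ to exactly $n+1$ tuples with the same list of types. Let $\mathcal C_i$ be the set of their $i$-th entries, so that $|\mathcal C_i|\le N$.

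**Step 2: a cube of paths.** Suppose that $\gamma$ has type $(\ell,m)$ and $z\in[-1,1]$. Let $z\odot\gamma$ be $|z|^{1/m}\gamma$, reversed if $z<0$. This multiplies the leading field by $z$, and it is continuous in $z$ in the $1$-variation norm.

Given $z\in[-1,1]^{\mathcal T}$, extend it by zero to $\mathcal C_1\times\dots\times\mathcal C_r$. Put
$$\rho=\frac{\min(1,\Lambda)}{32\max(1,\|A_0\|)}\,N^{-\alpha}.$$
Write $\prod$ for concatenation in a fixed order, and define recursively
$$\Gamma_1(\nu_2,\dots,\nu_r)=\rho\prod_{\nu_1\in\mathcal C_1}z_{\nu_1,\dots,\nu_r}\odot M_{\nu_1},$$
$$\Gamma_i(\nu_{i+1},\dots,\nu_r)=\rho\prod_{\nu_i\in\mathcal C_i}M_{\nu_i}\star\Gamma_{i-1}(\nu_i,\dots,\nu_r).$$
All the pieces are flat. By (7) and induction, every $\Gamma_i$ has norm at most $\min(1,\Lambda)$. Hence $X_z=\Gamma_r$ belongs to $\mathcal X$, and it depends continuously on $z$.

All paths $\Gamma_i$ have a common type $(\ell_i,\mu_i)$. By Lemmas C.4 and C.5,
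$$\mu_i=(1+o(1))j(h_i),\qquad\ell_i=O(h\log^2h).$$
Write $\ell=\ell_r$ and $m=\mu_r=O(h^{1+1/e})$. The path $X_z$ computes
$$\Theta\sum_{(\nu_1,\dots,\nu_r)\in\mathcal T}z_{\nu_1,\dots,\nu_r}\,\theta^{\nu_1+\dots+\nu_r}, \tag{11}$$
where $\Theta\ge\rho_0^m\rho^{\mu_1+\dots+\mu_r}$ does not depend on $z$. Thus
$$\log(1/\Theta)\le\alpha\log N\sum_{i=1}^rj(h_i)+o(h^{2+1/e}). \tag{12}$$

**Step 3: two paths with the same features.** The boundary of $[-1,1]^{\mathcal T}$ is a centrally symmetric $n$-sphere. By the Borsuk–Ulam theorem, there is $z$ with $|z|=1$ and $\Phi(X_z)=\Phi(X_{-z})$. Define $\eta$ and $Q$ as in Lemma C.1, for these two paths and the degree $m$. Any read-out takes the same value on both paths, so $\operatorname{err}(\Phi)\ge\eta/2$.

Consider the polynomial
$$P(t,(t_\iota))=Q\Big(g+tu^0+\sum_{k_\iota\le K}t_\iota u_\iota\Big),$$
which has total degree at most $m$. After the substitution $t_\iota=t\theta_\iota$, its coefficient at $t^\ell$ is twice (11). The monomials in (11) are distinct, and $|z|=1$. So $P$ has a monomial of degree $\ell$ whose coefficient has modulus $2\Theta$.

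There are at most $h^C$ variables. The tuples $u_\iota$ involved have degree at most $K+C$ and coefficients at most $\exp(CK^e\log K)$. Take $\tau=\exp(-C'K^e\log h)$ with $C'$ large. When all variables lie in $[-\tau,\tau]$, the argument $f$ of $Q$ then has $|f|_m\le h^C$. Lemma C.1 with $q=\lceil h^4\rceil$, followed by Lemma C.2, gives
$$2\Theta\le\tau^{-\ell}\,h^{Cm}\,\big(\eta+2^{-h^4}\big).$$

Now $\ell\log(1/\tau)=O(h^2\log^{2e+3}h)$ and $m\log h=O(h^{1+1/e}\log h)$. Both are $o(h^{2+1/e})$. By (12), $\log(1/\Theta)\le Ch^3$, so the term $2^{-h^4}$ is negligible. None of these estimates depends on $\Phi$. Therefore
$$\limsup_{n\to\infty}\frac{\log(1/E_n)}{h^{2+1/e}}\le\alpha\Big(1+\frac1r\Big)\frac1r\sum_{i=1}^rj\Big(\Big(1+\frac2r\Big)\frac ir\Big).$$
As $r\to\infty$, the right-hand side tends to $\alpha\int_0^1j=\alpha\kappa_{d,e}$. ∎

## D Proof of Theorem 4.2

**Upper bound.** Take $N=\lfloor\sqrt n\rfloor$ equal intervals and $M=\lfloor h/(2\log d)\rfloor-1$. The layer has at most $Nd^{M+1}\le n$ outputs.

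If two paths have the same outputs, then on each interval $F_J^\lambda-\tilde F_J^\lambda$ vanishes to order $M+1$ at $\lambda=0$. Apply the Schwarz lemma on $|\lambda|\le\lambda_0N^\alpha$, and then (4). The two solutions differ by at most
$$CN(\lambda_0N^\alpha)^{-M-1}=\exp\Big(-\Big(\frac\alpha{4\log d}+o(1)\Big)h^2\Big).$$

**Lower bounds.** Suppose that all recorded degrees are at most $M=O(h)$. Suppose also that some interval $J_0$ of length $1/N$, with $N\le2n+1$, contains no endpoint of a window in its interior.

Let $m=2\ell-1$ be the odd number in $\{M+1,M+2\}$. Combine $\ell$ copies of the segment $x_1$ along a balanced binary tree, using the operation $(\gamma,\gamma')\mapsto[\gamma,[\gamma',x_2]]$. The resulting path has norm at most $16m^4$. Its signature vanishes in degrees $1,\dots,m-1$, and in degree $m$ it equals the corresponding Lie monomial $R$.

Take $f=(\partial_1,\frac12y_1^2\partial_1,0,\dots,0)$. The bracket identity in the proof of Lemma C.4 gives $R(f)(0)=\partial_1$.

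Let $X$ traverse this path during $J_0$, dilated by $\rho=\Lambda N^{-\alpha}/(16m^4)$, and be constant elsewhere. Then $X\in\mathcal X$, and $X$ has the same features as the zero path. For this pair of paths, $Q(f)=\rho^m$. Lemma C.1 with $q=\lceil h^4\rceil$ shows that the error is at least
$$\exp\big(-\alpha M\log N-O(h\log h)\big). \tag{13}$$

By Witt's formula, $\dim\mathfrak L_M\ge cd^M/M$. For a single partition into $N$ intervals, an interval $J_0$ as above exists, and
$$\log N+M\log d\le h+O(\log h).$$
Hence $M\log N\le(1+o(1))h^2/(4\log d)$, and (13) gives the first assertion.

A general list has at most $n$ windows, so we may take $N=2n+1$. Its largest degree satisfies $M\le(1+o(1))h/\log d$. Then (13) gives the second assertion. ∎
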